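# Valid Inference After Imputation by Overfitted Regression Trees and Random Forests with Many Irrelevant Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trees used for imputation are commonly grown until their leaves hold only a few respondents. They then overfit, and the usual arguments for root-$n$ inference do not apply. We study this situation under simple random sampling, when nonresponse is explained by finitely many classes and the data also contain many irrelevant continuous predictors, independent between blocks of bounded size. The trees are greedy and use the same respondents for splitting and for prediction. The class variables and a small fraction of the other predictors are examined at each node, and each threshold is placed at random at one end of the gap selected by CART. We show that the leaf probabilities then behave as Bayesian bootstrap weights. For small leaves as well as large ones, we deduce that the imputed mean is root-$n$ consistent and asymptotically normal without debiasing. We also prove that the cross-validated variance estimator of Dagdoug, Goga and Haziza gives asymptotically valid confidence intervals, even when the forest is an inconsistent predictor. In that case, intervals based on the linearized variance estimator undercover.

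**Key words:** Bayesian bootstrap; CART; Cross-validation; Imputation; Overfitting; Random forest; Variance estimation.

## 1 Introduction

Regression trees and random forests (Breiman, 2001) allow a statistical office to impute a survey variable from a long list of predictors without writing down a model. An imputed estimate, however, has to be published with a measure of its precision.

Dagdoug, Goga and Haziza (2025), hereafter DGH, proved that tree and forest imputed means are consistent when the depth of the trees grows slowly. For practice, they advise leaves of 5 to 15 respondents. They also advise that the predictors related to nonresponse be examined at every split, together with a random subset of the others. With such small leaves, their simulations show that the linearized variance estimator is far too small, and that cross-validating the residuals restores the coverage of normal-based intervals. They prove no limit distribution and no property of the cross-validated estimator.

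Its success is not obvious. If a tree overfits, its cross-validated residuals do not estimate the model errors. Moreover, the estimator treats the partition as fixed, although the partition was chosen to fit these errors.

The available theory does not address this case. Dagdoug and Haziza (2026) obtain root-$n$ inference by debiasing and cross-fitting, under rate conditions on the fitted models. Lin and Han (2022) treat forest imputation with a regression adjustment. Like Wager and Athey (2018), they use honest trees, in which splitting and prediction rely on different responses. Matching estimators can be root-$n$ consistent with inconsistent imputed values (Abadie and Imbens, 2006), but their weights do not depend on the survey variable. For deep greedy forests with one predictor, Chetverikov, Shaikh and Wilhelm (2026) show that the predictions are inconsistent and that the standard double machine learning intervals can undercover.

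In this article, we establish a root-$n$ central limit theorem, and the validity of the DGH intervals, for greedy trees that are not honest and whose number of leaves may be proportional to $n$. To our knowledge, neither was known in any model with several continuous predictors. We work in a specific model, with finitely many response classes and many irrelevant predictors. We also use a particular convention for placing a threshold between two consecutive observations.

The main step is a description of the joint law of the leaf probabilities. It is classical that blocks cut at order statistics have Dirichlet probabilities (Tukey, 1947; Fraser, 1951). In that theory, the direction of a cut is fixed before the observations in the block are ranked along it. CART instead ranks them along many directions, keeps the one that best fits the survey variable, and may return to the others later. We show that, after this selection, the leaf probabilities are still close enough to the weights of the Bayesian bootstrap (Rubin, 1981) for root-$n$ inference.

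Section 2 describes the model and the algorithm. Section 3 studies a single tree, and Section 4 gives the limit distribution of the imputed mean. Variance estimation is treated in Section 5. Section 6 discusses the limits of the results. Proofs are in the Appendix.

## 2 The setup

Let $U$ be a population of size $N$ and let $\mu:=N^{-1}\sum_{k\in U}y_k$. A sample $S$ of size $n$ is selected by simple random sampling without replacement, with $n\to\infty$ and $n/N\to0$. The response indicators $r_k$ divide $S$ into respondents $S_r$ and nonrespondents $S_m$. The predictors $\mathbf x_k=(z_k,\mathbf w_k)$ are observed on all of $S$. The vectors $(\mathbf x_k,y_k,r_k)$, $k\in U$, are independent copies of $(z,\mathbf w,y,r)$.

**(H1)** The law of $(z,y,r)$ is fixed, $y\in[0,1]$, and $z$ takes finitely many values in $\mathbb R^s$, called classes. Given $z$, the variables $y$ and $r$ are independent, with
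$$m_z:=\mathbb E(y\mid z),\qquad \sigma_z^2:=\mathbb V(y\mid z)>0,\qquad \phi_z:=\mathbb P(r=1\mid z)\in(0,1).$$
Every box of $\mathbb R^s$ containing at least two classes can be cut, along one coordinate, into two parts on which respondents have different expected values of $y$.

The last requirement holds for almost every choice of the class means. We write $\epsilon_k:=y_k-m_{z_k}$ and $\rho_z:=(1-\phi_z)/\phi_z$.

**(H2)** The vector $\mathbf w\in\mathbb R^p$ is independent of $(z,y,r)$ and has continuous marginal distributions. Its coordinates form independent blocks of size at most $d$, with $d$ fixed. Moreover, $\log p=\mathcal O(\log n)$.

Dependence within a block is unrestricted. Corollary 5.1 allows a fixed number of predictors to violate (H2).

The forest has a fixed number $B\geqslant1$ of trees. Tree $b$ is trained on the respondents with $\psi_k^{(b)}=1$, where the $\psi_k^{(b)}$ are independent Bernoulli variables with fixed mean $\theta\in(0,1]$. The case $B=\theta=1$ is imputation by a single tree. Given a minimal leaf size $n_0\geqslant1$ and a fixed $\alpha\in[0,1/3]$, a node $A$ with $n_A$ training units is processed as follows.

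*Step 1.* If $n_A<2n_0$, or if $y$ is constant on these units, $A$ is a leaf. Its prediction is their mean $\bar y_A$.

*Step 2.* Otherwise, draw a list of $p_0$ coordinates of $\mathbf w$, uniformly without replacement and in random order. The candidates are these and all the coordinates of $z$.

*Step 3.* A split on a candidate is admissible if each child has at least $\max(n_0,\alpha n_A)$ training units. Select the admissible split into children $L$ and $R$ that maximizes the CART gain
$$\frac{n_Ln_R}{n_A}(\bar y_L-\bar y_R)^2 .$$
Ties go to the coordinates of $z$ in a fixed order, then follow the order of the list. Within a variable, they go to the leftmost split.

*Step 4.* Suppose that the split is on $w_j$ and sends $\ell$ units to the left. Let $w_{(\ell)}<w_{(\ell+1)}$ be the values on either side of the cut. The left child is $\{w_j<w_{(\ell+1)}\}$ with probability $\ell/n_A$, and $\{w_j\leqslant w_{(\ell)}\}$ otherwise. Splits on $z$ use the midpoint.

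With $p_0=\lfloor\sqrt p\rfloor$, Step 2 is the rule advised by DGH. The value $\alpha=0$ gives unrestricted CART, and $\alpha>0$ is the balance constraint used by Wager and Athey (2018). Step 4 replaces the customary midpoint. It changes neither the partition of the training units nor the leaf means.

Put $q:=p_0/p$. We impose the following conditions on the hyper-parameters.

**(H3)** We have $\alpha<\min_z\mathbb P(z\mid r=1)$, and one of the following holds:

- a) $\alpha>0$ and $q\sqrt n\,(\log n)^4\to0$;
- b) $qn^2\to0$.

**(H4)** One of the following holds:

- *Small leaves:* $n_0=o(\log p_0)$. We then set $\lambda:=1$.
- *Large leaves:* $n_0/\log n\to\infty$ and $n_0/n\to0$. We then set $\lambda:=0$.

For $p_0=\lfloor\sqrt p\rfloor$, Part a) of (H3) requires $p\gg n(\log n)^8$ and Part b) requires $p\gg n^4$. With a smaller $p_0$, Part a) allows $p$ to be only slightly larger than $\sqrt n$. Any fixed $n_0$ counts as small when $p_0\to\infty$.

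Let $\widehat m^{(b)}$ be the predictor of tree $b$ and let $\widehat m_{rf}:=B^{-1}\sum_b\widehat m^{(b)}$. The imputed estimator is
$$\widehat\mu_{rf}:=\frac1n\Big(\sum_{k\in S_r}y_k+\sum_{k\in S_m}\widehat m_{rf}(\mathbf x_k)\Big).$$

## 3 Greedy trees and the Bayesian bootstrap

We first describe what a tree does to its training data. Let $T_{bz}$ be the set of training units of tree $b$ in class $z$, and let $n_{bz}$ be its size.

**Proposition 3.1.** *Assume (H1)–(H4).*

*(i) With probability tending to one, each tree separates all the classes before it splits on $\mathbf w$.*

*(ii) For every $b$ and $z$,*
$$\frac1n\sum_{k\in T_{bz}}\big\{\widehat m^{(b)}(\mathbf x_k)-m_z-\lambda\epsilon_k\big\}^2\xrightarrow{\ \mathbb P\ }0 .$$

Thus a tree with small leaves reproduces essentially all the noise in its training set, even if $n_0\to\infty$.

On the event in (i), let $\mathcal L_{bz}$ be the set of leaves of tree $b$ in class $z$. For a node $A$ in this class, let $Q(A)$ be the probability, given the tree, that a new unit of class $z$ falls in $A$. Nonrespondents are allocated to the leaves with these probabilities.

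**Result 3.1.** *Assume (H1)–(H4). On an enlarged probability space, there are independent standard exponential variables $E_k^{(b)}$, $k\in S$, $b\leqslant B$, with the following properties. They are independent of the values $(z_k,y_k,r_k)$, the training sets and the partitions of these sets into leaves, taken jointly. For every $b$ and $z$, the weights*
$$D_A:=\sum_{k\in A\cap T_{bz}}E_k^{(b)}\Big/\sum_{k\in T_{bz}}E_k^{(b)}$$
*satisfy*
$$\sum_{A\in\mathcal L_{bz}}\{Q(A)-D_A\}\,\bar y_A=o_{\mathbb P}(n^{-1/2}),\tag{1}$$
$$n\sum_{A\in\mathcal L_{bz}}\frac{\{Q(A)-D_A\}^2}{n_A}=o_{\mathbb P}(1).\tag{2}$$
*Under Part b) of (H3), with probability tending to one, $Q(A)=D_A$ for every leaf of every tree.*

**Remark 3.1.** Step 4 is chosen so that a cut along a coordinate examined nowhere else gives the left child a $\mathrm{Beta}(\ell,n_A-\ell)$ share of its parent. This share has mean $\ell/n_A$. For a uniform predictor, the midpoint gives the mean $(\ell+1/2)/(n_A+1)$, a discrepancy that Phelps, Lizotte and Woolford (2025) identified as a source of bias. It cannot be dismissed when there are many more than $\sqrt n$ splits.

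## 4 Asymptotic normality

Define
$$v:=\mathbb V(m_z)+\mathbb E\Big[\frac{\sigma_z^2}{\phi_z}\Big]+\frac1B\,\mathbb E\Big[\sigma_z^2(1-\phi_z)\Big\{\frac{\rho_z(1-\theta)}{\theta}+\lambda+\frac{\lambda\rho_z}{\theta}\Big\}\Big].\tag{3}$$

**Result 4.1.** *Under (H1)–(H4),*
$$\sqrt n\,(\widehat\mu_{rf}-\mu)\xrightarrow{\ d\ }\mathcal N(0,v).$$
*Moreover, in each class,*
$$\int\{\widehat m_{rf}(z,\mathbf w)-m_z\}^2\,d\mathbb P_{\mathbf w}\xrightarrow{\ \mathbb P\ }\lambda\sigma_z^2/B .$$

With small leaves, the forest is therefore an inconsistent predictor, while the imputed mean converges at the parametric rate with no asymptotic bias.

The first two terms of (3) are the asymptotic variance under imputation by the class means. The three terms in braces come, in order, from subsampling, from the allocation of nonrespondents to leaves, and from the randomness of the leaf probabilities. Overfitting affects only the last two, and its cost is proportional to $1/B$.

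## 5 Variance estimation

Let $M_A$ be the number of nonrespondents in leaf $A$. Put $\omega_k^{(b)}:=M_A/n_A$ if $k$ is a training unit of tree $b$ lying in leaf $A$, and $\omega_k^{(b)}:=0$ for the other respondents. Under our design, the variance estimators of DGH take the form
$$\widehat V=\Big(1-\frac nN\Big)\frac1{n(n-1)}\sum_{k\in S}(\xi_k-\bar\xi)^2,\qquad
\xi_k=\begin{cases}y_k+B^{-1}\sum_b\omega_k^{(b)}e_k^{(b)},&k\in S_r,\\[2pt] \widehat m_{rf}(\mathbf x_k),&k\in S_m.\end{cases}$$

The linearized estimator $\widehat V_{lin}$ uses $e_k^{(b)}=y_k-\widehat m^{(b)}(\mathbf x_k)$.

For the cross-validated estimator $\widehat V_{cv}$, the units are assigned independently and uniformly to a fixed number $J\geqslant2$ of folds. For each fold $i$, a new forest $\{\widehat m^{(b,i)}\}_{b\leqslant B}$ is grown on the respondents outside the fold, with new subsamples and new randomization. For $k$ in fold $i$, we set $e_k^{(b)}=y_k-\widehat m^{(b,i)}(\mathbf x_k)$.

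**Result 5.1.** *Assume (H1)–(H4).*

*(i) We have*
$$n\widehat V_{cv}=v+\Delta_n+o_{\mathbb P}(1),\qquad \Delta_n\geqslant0,\qquad \mathbb E(\Delta_n)\leqslant C/n_0,$$
*where $C$ does not depend on $n$, $n_0$, $p$ or $p_0$. Hence the normal-based interval built from $\widehat\mu_{rf}$ and $\widehat V_{cv}$ has asymptotic coverage at least equal to its nominal level. If $n_0\to\infty$, then $n\widehat V_{cv}\to v$ in probability and the coverage tends to the nominal level.*

*(ii) With large leaves, $n\widehat V_{lin}\to v$ in probability. With small leaves,*
$$n\widehat V_{lin}\xrightarrow{\ \mathbb P\ }\mathbb V(m_z)+\mathbb E\big[\sigma_z^2\{\phi_z+(1-\phi_z)/B\}\big]<v .$$

Part (i) rests on an exact cancellation. Suppose that the leaves are small and $n_0\to\infty$. If the true errors $\epsilon_k$ were used as residuals, the estimator would miss the last term in braces in (3), because it treats the partition as fixed. Cross-validated residuals also contain the prediction errors of overfitted trees. The variance that these errors add equals the missing term, for every $B$, every $\theta$ and all response rates.

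**Example 5.1.** Take one class, $\phi=1/2$, $B=\theta=1$ and small leaves. Then $v=3\sigma^2$, whereas $n\widehat V_{lin}\to\sigma^2$. The linearized 95% interval has a limiting coverage of about 74%. The cross-validated interval has a limiting coverage of at least 95%.

Finally, the survey variable may depend on more than the classes.

**Corollary 5.1.** *Let a fixed number of coordinates of $\mathbf w$ be exempt from (H2), so that they may depend in any way on $y$ and on the other predictors. If the remaining assumptions hold, the central limit theorem of Result 4.1 and all of Result 5.1 still hold, with $m_z$ and $\sigma_z^2$ defined as in (H1).*

## 6 Final remarks

We have shown that heavy overfitting by greedy trees is compatible with root-$n$ inference for an imputed mean, and we have identified why cross-validated residuals give the right variance.

The results do not cover every forest used in practice. The proof uses the smallness of $p_0/p$, the independence between blocks and the convention of Step 4. It does not apply to $p_0=p$, to midpoint thresholds or to resampling with replacement, which appear in the simulations of DGH. We have also left out leaf sizes between the two regimes of (H4), and unequal probability designs.

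The most useful extension would be to nonresponse driven by continuous predictors. A smoothing bias then appears in addition to the terms studied here.

## A Appendix

The positive constants $c$ and $C$ may change from line to line. "With high probability" means with probability tending to one. The sampled units are i.i.d., and a *column* is the vector of values of one coordinate of $\mathbf w$.

We call the $B$ trees of the forest *main trees*, and the $BJ$ trees used for cross-validation *auxiliary trees*. Taken alone, an auxiliary tree is distributed as a main tree with $\theta$ replaced by $\theta(1-1/J)$. Statements about a single tree therefore apply to it.

Every tree has fewer than $n$ splits. Its depth is at most $K$, where $K:=n$ if $\alpha=0$ and $K:=\lceil\log n/|\log(1-\alpha)|\rceil$ otherwise. By (H3),
$$K^2q\to0\qquad\text{and}\qquad \sqrt n\,Kq\to0.\tag{4}$$

The lists of Step 2, and uniform variables generating the choices of Step 4, are attached in advance to the vertices of an infinite binary tree. The list at a node is thus independent of the data, of the other trees and of everything drawn at its ancestors.

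A block is *new* at a node if it meets no list of an ancestor. A node is *crowded* if fewer than half of the coordinates in its list belong to new blocks, or if its list meets a block on which an ancestor was split.

Condition on the values $(z_k,y_k,r_k)$, the training set, the lists of the ancestors, and the columns in the blocks that these lists meet. This determines the training units of the node. At most $Kdp_0$ coordinates lie in blocks that are not new, and at most $Kd$ lie in blocks already split. Markov's inequality then gives the following fact.

**(F)** The node is crowded with conditional probability at most $3Kdq$. If it is not crowded, its list contains at least $p_0/(2d)$ coordinates from distinct new blocks. These order its training units independently and uniformly.

### A.1 Proof of Proposition 3.1

*Part (i).* Consider the training units in a fixed union of classes. Each column orders them uniformly, independently of $y$. By the inequality of Hoeffding (1963) for sampling without replacement, a given split on a given column has gain above $t$ with probability at most $2e^{-t}$. By a union bound, all these gains are at most $C\log n$ with high probability.

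On the other hand, by (H1) and the law of large numbers, each box containing at least two classes has a split on $z$ with gain at least $cn$. This split is admissible because of the bound on $\alpha$ and because $n_0=o(n)$. There are finitely many unions of classes, so (i) follows.

Let $\Omega_n$ be the event that (i) holds for all main and auxiliary trees and that each of them has at least $cn$ training units in every class. It has high probability. We work on $\Omega_n$, and sums over $\mathcal L_{bz}$ are set to zero outside it.

*Part (ii), large leaves.* We must bound $\sum_An_A\bar\epsilon_A^2$, the sum being over the leaves. Condition on the predictors and the training set. For a fixed partition into at most $t$ cells, Hoeffding's lemma gives $\mathbb E\exp(\sum_An_A\bar\epsilon_A^2)\leqslant2^{t/2}$. Trees with at most $t$ leaves induce at most $(Cnp)^t$ partitions. Taking $t=n/n_0$, a union bound shows that the sum is at most $C(n/n_0)\log n=o(n)$ with high probability.

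*Part (ii), small leaves.* We must show that the residual sum of squares of the tree is $o_{\mathbb P}(n)$. Let $H:=\lfloor\frac12\log_2p_0\rfloor$, so that $n_0=o(H)$ and $2^{-H}\geqslant p_0^{-1/2}$. Fix $\eta\in(0,1)$. Call a split node $A$ *unlucky* in either of two cases:

1. $n_A\leqslant H$, and the split does not place all the $y$-values of one child at or below all those of the other.
2. $n_A>H$, the variance of $y$ in $A$ is at least $\eta$, and a child has fewer than $c_\eta H$ units.

We claim that, for a suitable $c_\eta>0$ and large $n$, a split node is unlucky with conditional probability at most
$$\kappa_n:=3Kdq+\exp\{-\sqrt{p_0}/(2d)\}.$$
By (F), it is enough to find, for one uniform ordering, an event of probability at least $2^{-H}$ that prevents the node from being unlucky.

Suppose that $n_A\leqslant H$. Take a division into two subsets that maximizes the gain among all divisions with admissible sizes. A uniform ordering offers this division with probability at least $2^{-H}$, and the selected split is then also a maximizer. A maximizer separates the $y$-values, since otherwise exchanging two units would increase the gain.

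Suppose that $n_A>H$ and that the variance is at least $\eta$. If $\alpha>0$, take $c_\eta=\alpha$. If $\alpha=0$, note that the mean of $(y_k-\bar y_A)_+$ in $A$ is at least $\eta/2$. Hence at least $\eta n_A/4$ units satisfy $y_k-\bar y_A\geqslant\eta/4$. Let $\ell=\lfloor c'H\rfloor$, where $0<c'\leqslant\eta/8$ and $(\eta/8)^{c'}\geqslant1/2$. The first $\ell$ units of a uniform ordering are all of this kind with probability at least $(\eta/8)^\ell\geqslant2^{-H}$. The corresponding split is admissible for large $n$ and has gain at least $\ell\eta^2/16$. A gain never exceeds the size of the smaller child, so both selected children have at least $\ell\eta^2/16$ units. This proves the claim.

Now stop each branch at its first node with variance below $\eta$ or with at most $H$ units. Such a node exists because $2n_0\leqslant H$ for large $n$. The stopping nodes with variance below $\eta$ contribute at most $\eta n$ to the residual sum of squares.

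Consider another stopping node, and suppose that neither its parent nor any node of its subtree is unlucky. It has at least $c_\eta H$ units. The ranges of $y$ in its leaves have total length at most one, and a leaf on which $y$ is not constant has fewer than $2n_0$ units. The node therefore contributes at most $2n_0$.

Each unlucky node affects at most two of the stopping nodes of size at most $H$. The expected residual sum of squares is thus at most
$$\eta n+\frac{2n_0\,n}{c_\eta H}+2H\kappa_nn .$$
Since $H\kappa_n\to0$ by (4), and $\eta$ is arbitrary, the proof is complete. ∎

### A.2 Proof of Result 3.1

The *members* of a node of a main tree are its training units. The members of a node of an auxiliary tree are all the respondents falling in it, whether or not they are used for training.

Let $\mathcal G_0$ be generated by the values $(z_k,y_k,r_k)$, the subsampling indicators, the folds, all the lists, and the Step 4 variables of the auxiliary trees. Let $\mathcal G$ be generated by $\mathcal G_0$ and, at every split node of every tree, the ordering of its members by each coordinate in its list.

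These orderings determine the selected split and the members of the two children. Hence $\Omega_n$, the partitions of the training sets, the fitted values and the cross-validated residuals are all $\mathcal G$-measurable. We shall construct exponential variables that are independent of $\mathcal G$.

Consider a split of a main tree at node $A$ on a coordinate $w_j$ belonging to block $\beta$. Call it *isolated* if both of the following hold:

- $w_j$ is the only coordinate of $\beta$ in the list of $A$;
- no other split node, in any tree, both shares a member with $A$ and has a list meeting $\beta$.

This property is $\mathcal G$-measurable. Let $X_n$ be the number of splits on $\mathbf w$, in the main trees, that are not isolated.

**Step 1: the law of the isolated splits.** For a split on $\mathbf w$, choose $U_A\in[0,1]$ with $Q(L)=U_AQ(A)$. If the split is isolated, no ancestor uses $\beta$. We may then take $U_A$ to be the distribution function of $w_j$ evaluated at the threshold.

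Condition on $\mathcal G_0$ and fix a possible value of all the orderings. By induction on the depth, the event that this value occurs is an intersection of constraints of the form "a given column orders a given set of units in a given way".

For an isolated split, the entries of $\mathbf w$ in the rows of $A$ and the columns of $\beta$ appear in exactly one constraint, namely the ordering of $A$ by $w_j$. These groups of entries are disjoint for different isolated splits. By (H2), they are independent of one another and of all the remaining entries. Moreover, the order statistics of a continuous i.i.d. sample are independent of its ranks.

Given $\mathcal G$, the variables $U_A$ of the isolated splits are therefore independent. By Step 4 of the algorithm, $U_A$ has law
$$\frac{n_A-\ell}{n_A}\,\mathrm{Beta}(\ell,n_A-\ell+1)+\frac{\ell}{n_A}\,\mathrm{Beta}(\ell+1,n_A-\ell)=\mathrm{Beta}(\ell,n_A-\ell).$$
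To verify the identity, multiply the density on the right by $(1-u)+u$.

Put $U'_A:=U_A$ at the isolated splits. At the other splits on $\mathbf w$, draw $U_A'$ independently from $\mathrm{Beta}(n_L,n_R)$. Let $D_A$ be the product of the shares $U'$ or $1-U'$ along the branch from the root of the class to $A$.

By the beta–gamma relations, given $\mathcal G$, the vectors $(D_A)_{A\in\mathcal L_{bz}}$ are independent and Dirichlet with parameters $(n_A)$. On an enlarged space, they can be represented as in the statement, with exponential variables independent of $\mathcal G$. The construction does not involve the vectors $\mathbf w_k$ of the nonrespondents.

**Step 2: few splits are not isolated.** We show that
$$\mathbb E(X_n)\leqslant Cqn\min(K^2,n).\tag{5}$$

First suppose that isolation fails at $A$ because of a node $A'$ which is a descendant of $A$ or belongs to another tree. The list of $A'$ is independent of the members of both nodes and of the block selected at $A$. It meets this block with probability at most $dq$. For any two trees, distinct or not, at most $\min(nK^2,n^2)$ pairs of split nodes share a member. These failures are therefore covered by (5).

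It remains to count the splits whose block $\beta$ is *repeated*, meaning that it meets the list of an ancestor or appears twice in the list of the node. By (F), the expected number of crowded split nodes in a tree is at most $3nKdq$. We may therefore restrict attention to nodes that are not crowded.

Fix $w_j$ in $\beta$. Let $\mathcal T^\beta$ be the tree grown from the same data and lists, but ignoring the candidates in $\beta$; a node left without an admissible split becomes a leaf. Suppose that the actual tree splits on $w_j$ at a vertex $a$ that is not crowded. Then no ancestor was split on $\beta$, so $a$ is a node of $\mathcal T^\beta$ with the same members.

Let $I_{j,a}$ be the event that all the following hold:

- $a$ is a node of $\mathcal T^\beta$ with at least $2n_0$ members;
- $w_j$ is in its list, and $\beta$ is repeated at $a$;
- at least half of its list lies in new blocks.

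Condition on the values $(z_k,y_k,r_k)$, the training set, the lists of the ancestors of $a$, the unordered list at $a$, and the columns of the blocks other than $\beta$ that are not new at $a$. This determines $I_{j,a}$ and the members of $a$ in $\mathcal T^\beta$.

On $I_{j,a}$, select one listed coordinate from each new block other than $\beta$ that meets the list. Together with $w_j$, this gives at least $p_0/(2d)$ coordinates. They order the members independently and uniformly, and their order in the list is uniform. By symmetry, $w_j$ is preferred to all the others with probability at most $2d/p_0$.

Next, a node $a'$ of $\mathcal T^\beta$ has at most $2n_{a'}$ descendants, its size is independent of its own list, and $\sum_{a'}n_{a'}\leqslant n(K+1)$. Counting separately repetitions at an ancestor and repetitions within a list, we obtain
$$\sum_a\mathbb P(I_{j,a})\leqslant q\cdot dq\cdot2n(K+1)+dq^2\cdot2n\leqslant Cq^2nK .$$
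Multiplying by $2d/p_0$ and summing over the $p$ values of $j$ gives $CqnK$. This proves (5).

Under Part b) of (H3), $X_n=0$ with high probability, and the result follows.

**Step 3: the remaining splits under Part a).** Put $\Lambda:=(\log n)^2$. Here $K=\mathcal O(\log n)$, so (5) gives
$$X_n\Lambda=o_{\mathbb P}(\sqrt n).\tag{6}$$
Fix $b$ and $z$, drop the index $b$, and put $f_k:=\widehat m^{(b)}(\mathbf x_k)-m_z$. Sums over $k\in A$ are over training units. With high probability, for every node $A$ in class $z$, each of
$$|n_{bz}Q(A)-n_A|,\qquad\Big|\sum_{k\in A}\epsilon_k\Big|,\qquad\Big|\sum_{k\in A}(E_k-1)\Big|,\qquad\Big|\sum_{k\in A}(E_k-1)f_k\Big|\tag{7}$$
is at most $C(\sqrt{n_A\Lambda}+\Lambda)$.

To see this, note that intersections of at most $K$ coordinate half-spaces cut out at most $(Cnp)^K\leqslant e^{C\Lambda}$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that, uniformly over such a class and with high probability, a count and its expectation differ by at most $C\sqrt\Lambda$ times the square root of the larger of the two. This gives the first bound. The second follows from Hoeffding's inequality and a union bound, conditionally on the predictors. The last two follow from Bernstein's inequality given $\mathcal G$, since there are at most $2n$ nodes.

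Let $f_A^*:=\sum_{k\in A}E_kf_k/\sum_{k\in A}E_k$. We have $\sum_{k\in A}f_k=\sum_{k\in A}\epsilon_k$ and $|f_k|\leqslant1$, and each child of $A$ has at least $\alpha n_A$ units. The bounds on (7) therefore imply
$$Q(A)+D_A\leqslant C\,\frac{n_A+\Lambda}{n},\qquad |U_A-U_A'|+|f_L^*|+|f_R^*|\leqslant C\min\Big(1,\sqrt{\Lambda/n_A}\Big).\tag{8}$$
Since $f_A^*=U_A'f_L^*+(1-U_A')f_R^*$, telescoping over the tree gives
$$\sum_{A\in\mathcal L_{bz}}\{Q(A)-D_A\}\bar y_A=\sum_{A\text{ split}}Q(A)\,(U_A-U'_A)\,(f_L^*-f_R^*).$$
The isolated splits contribute zero. By (8), each other split contributes at most $C\Lambda/n$ in absolute value. Thus (1) follows from (6).

For (2), first consider the leaves all of whose non-isolated ancestors in the class have at least $n^{1/4}$ units. At these ancestors, both shares are bounded away from zero. Uniformly over such leaves,
$$Q(A)/D_A=\{1+\mathcal O(\Lambda^{1/2}n^{-1/8})\}^K=1+o(1).$$
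Since $\mathbb E(n\sum_AD_A^2/n_A\mid\mathcal G)\leqslant C$, they contribute $o_{\mathbb P}(1)$ to (2).

The other leaves contain at most $X_nn^{1/4}$ units in total. By (8) and (6), they contribute at most $C\Lambda^2X_nn^{1/4}/n=o_{\mathbb P}(1)$. ∎

### A.3 A technical lemma

Let $n_{mz}$ be the number of nonrespondents in class $z$, so that $n_{mz}/n_{bz}\to\rho_z/\theta$ in probability. Let $\mathcal H$ be generated by the sample data and all the randomization, including the exponential variables, except the vectors $\mathbf w_k$ of the nonrespondents. Given $\mathcal H$, the vector $(M_A)_{A\in\mathcal L_{bz}}$ is multinomial with size $n_{mz}$ and probabilities $Q(A)$.

Write
$$f^{(b)}(z,\mathbf w):=\widehat m^{(b)}(z,\mathbf w)-m_z,\qquad \delta_k^{(b)}:=\omega_k^{(b)}-\psi_k^{(b)}\rho_{z_k}/\theta .$$
Integrals are with respect to $\mathbb P_{\mathbf w}$, at fixed $z$.

**Lemma 1.** *Assume (H1)–(H4), and fix $b$ and $z$. All limits are in probability.*

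*(i) If the $u_k$ are uniformly bounded and $\mathcal G$-measurable, then $n^{-1}\sum_{k\in T_{bz}}\delta_k^{(b)}u_k\to0$.*

*(ii) We have $\int f^{(b)}\to0$, $\int (f^{(b)})^2\to\lambda\sigma_z^2$, and $\int f^{(b)}f^{(b')}\to0$ for $b'\ne b$. The same holds for the auxiliary trees of any fold.*

*(iii) We have $n^{-1}\sum_{k\in T_{bz}}(\delta_k^{(b)})^2\leqslant W_n+o_{\mathbb P}(1)$, where $W_n\geqslant0$ and $\mathbb E(W_n)\leqslant C/n_0$.*

*(iv) If the $u_k\in[0,1]$ are $\mathcal H$-measurable and $n^{-1}\sum_{k\in T_{bz}}u_k\to0$, then $n^{-1}\sum_{k\in T_{bz}}(\omega_k^{(b)})^2u_k\to0$.*

*Proof.* (i) Let $\bar u_A$ and $\bar u$ be the means of $u$ over $A$ and over $T_{bz}$. By (2) and the Cauchy–Schwarz inequality, $\sum_A|Q(A)-D_A|\to0$. Chebyshev's inequality given $\mathcal G$ shows that $\sum_AD_A\bar u_A-\bar u\to0$. Hence
$$\sum_{A\in\mathcal L_{bz}}Q(A)\bar u_A-\bar u\to0.\tag{9}$$
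Given $\mathcal H$, the sum $\sum_k\omega_k^{(b)}u_k=\sum_AM_A\bar u_A$ consists of $n_{mz}$ independent bounded terms with mean $\sum_AQ(A)\bar u_A$. It therefore equals $n_{mz}\bar u+o_{\mathbb P}(n)$, which proves (i).

(ii) Apply (9) with $u_k=f^{(b)}(\mathbf x_k)$ and with its square. Proposition 3.1 then gives the first two limits.

For the third, send two independent new units of class $z$ down trees $b$ and $b'$, respectively. The first path splits on at most $K$ blocks. The lists on the second path meet one of these blocks with probability at most $K^2dq$, which tends to zero by (4).

If the branches leading to leaves $A$ and $A'$ use no common block, a single new unit falls in both with probability $Q(A)Q(A')$. The joint law of its two leaves thus agrees with the product law on a set of pairs of probability $1-o_{\mathbb P}(1)$. It follows that $\int f^{(b)}f^{(b')}=\int f^{(b)}\int f^{(b')}+o_{\mathbb P}(1)$. This argument also applies to two auxiliary trees.

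(iii) The quantity to bound is $n^{-1}\sum_A(M_A-n_A\rho_z/\theta)^2/n_A$. Write $M_A-n_A\rho_z/\theta$ as
$$\{M_A-n_{mz}Q(A)\}+n_{mz}\Big(D_A-\frac{n_A}{n_{bz}}\Big)+n_{mz}\{Q(A)-D_A\}+n_A\Big(\frac{n_{mz}}{n_{bz}}-\frac{\rho_z}\theta\Big).$$
The contribution of the first term has conditional mean at most $\sum_AQ(A)/n_A\leqslant1/n_0$. That of the second has mean at most $C/n_0$, since $\mathbb V(D_A\mid\mathcal G)\leqslant n_A/n_{bz}^2$ and there are at most $n/n_0$ leaves. The third contributes $o_{\mathbb P}(1)$ by (2), and the fourth does so by the law of large numbers.

(iv) For $k\in A$, we have $\mathbb E\{(\omega_k^{(b)})^2\mid\mathcal H\}\leqslant1+2\{nQ(A)/n_A\}^2$. By (2), it is enough to show that
$$n^{-1}\sum_A\sum_{k\in A}u_k(nD_A/n_A)^2\to0 .$$
By Jensen's inequality, $\sum_An_A(nD_A/n_A)^4\leqslant C\sum_k(E_k^{(b)})^4=\mathcal O_{\mathbb P}(n)$ with high probability. The Cauchy–Schwarz inequality concludes. ∎

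### A.4 Proof of Result 4.1

Let $\bar f:=B^{-1}\sum_bf^{(b)}$. Lemma 1(ii) gives $\int\bar f\to0$ and $\int\bar f^2\to\lambda\sigma_z^2/B$. The latter is the second assertion.

With $f_k=f^{(b)}(\mathbf x_k)$, relation (1) gives
$$\int f^{(b)}=\frac{\sum_{k\in T_{bz}}E_k^{(b)}f_k}{\sum_{k\in T_{bz}}E_k^{(b)}}+o_{\mathbb P}(n^{-1/2}).$$
Over $T_{bz}$, we have $\sum f_k=\sum\epsilon_k$. Given $\mathcal G$, the sum $\sum(E_k^{(b)}-1)(f_k-\lambda\epsilon_k)$ is centered, and its variance is $o_{\mathbb P}(n)$ by Proposition 3.1. Consequently,
$$n_{mz}\int f^{(b)}=\frac{\rho_z}{\theta}\sum_{k\in T_{bz}}\{1+\lambda(E_k^{(b)}-1)\}\epsilon_k+o_{\mathbb P}(\sqrt n).$$

Since $n/N\to0$, we also have $\mu-\mathbb E(y)=o_{\mathbb P}(n^{-1/2})$. It follows that $\sqrt n(\widehat\mu_{rf}-\mu)=Z_{1n}+Z_{2n}+o_{\mathbb P}(1)$, where
$$Z_{1n}:=\frac1{\sqrt n}\sum_{k\in S}\Big[m_{z_k}-\mathbb E(y)+r_k\epsilon_k\Big(1+\frac{\rho_{z_k}}{B\theta}\sum_{b=1}^B\psi_k^{(b)}\{1+\lambda(E_k^{(b)}-1)\}\Big)\Big],$$
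$$Z_{2n}:=\frac1{\sqrt n}\sum_{k\in S_m}\Big\{\bar f(\mathbf x_k)-\int\bar f(z_k,\cdot)\Big\}.$$

The terms of $Z_{1n}$ are i.i.d. and centered, with a fixed law. Since $\lambda^2=\lambda$, their variance is
$$v_1:=\mathbb V(m_z)+\mathbb E\Big[\phi_z\sigma_z^2\Big\{(1+\rho_z)^2+\frac{\rho_z^2(1+\lambda-\theta)}{B\theta}\Big\}\Big].\tag{10}$$
Hence $Z_{1n}$ converges in distribution to $\mathcal N(0,v_1)$.

Given $\mathcal H$, the terms of $Z_{2n}$ are independent, centered and bounded. The conditional variance of $Z_{2n}$ converges in probability to
$$v_2:=\lambda\,\mathbb E[(1-\phi_z)\sigma_z^2]/B .$$
Its conditional characteristic function therefore converges in probability to that of $\mathcal N(0,v_2)$.

As $Z_{1n}$ is $\mathcal H$-measurable, the sum converges to $\mathcal N(0,v_1+v_2)$. The identities $\phi_z(1+\rho_z)=1$ and $\phi_z\rho_z=1-\phi_z$ show that $v_1+v_2=v$. ∎

### A.5 Proof of Result 5.1

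*Part (i).* For a respondent $k$ in fold $i$, put $g_k^{(b)}:=\widehat m^{(b,i)}(\mathbf x_k)-m_{z_k}$, so that $e_k^{(b)}=\epsilon_k-g_k^{(b)}$. Write $\xi_k=\xi_k^\circ+R_k$, where
$$\xi_k^\circ:=y_k+\frac{\rho_{z_k}}{B\theta}\sum_b\psi_k^{(b)}\big(\epsilon_k-g_k^{(b)}\big),\qquad R_k:=\frac1B\sum_b\delta_k^{(b)}e_k^{(b)} .$$
For nonrespondents, put $\xi_k^\circ:=\xi_k$ and $R_k:=0$. All the $\xi_k^\circ$ are uniformly bounded.

Fix a fold $i$. Condition on the folds, on all the $(z_k,r_k)$, on the data outside fold $i$ and on the auxiliary trees of fold $i$. The respondents in this fold are then independent. For each of them, $\epsilon_k$, $\mathbf w_k$ and the $\psi_k^{(b)}$ are mutually independent.

By Lemma 1(ii), the conditional mean of $\xi_k^\circ$ in class $z$ tends to $m_z$. Its conditional variance tends to
$$\sigma_z^2\Big\{(1+\rho_z)^2+\frac{\rho_z^2(1-\theta)}{B\theta}\Big\}+\frac{\rho_z^2}{B\theta}\,\lambda\sigma_z^2 .$$
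The last term comes from the $g_k^{(b)}$. It equals the term produced by the exponential variables in (10).

For nonrespondents in class $z$, the mean and variance of $\xi_k^\circ$ given $\mathcal H$ tend to $m_z$ and $\lambda\sigma_z^2/B$. Applying Chebyshev's inequality to each fold and to the nonrespondents, we obtain
$$\frac1n\sum_{k\in S}\xi_k^\circ\xrightarrow{\ \mathbb P\ }\mathbb E(y),\qquad\frac1n\sum_{k\in S}(\xi_k^\circ)^2\xrightarrow{\ \mathbb P\ }v+\{\mathbb E(y)\}^2.\tag{11}$$

For respondents, $e_k^{(b)}$ and $e_k^{(b)}\xi_k^\circ$ are bounded and $\mathcal G$-measurable. Lemma 1(i) therefore gives $n^{-1}\sum R_k\to0$ and $n^{-1}\sum R_k\xi_k^\circ\to0$.

By Lemma 1(iii), $n^{-1}\sum R_k^2\leqslant W_n'+o_{\mathbb P}(1)$ for some $W_n'\geqslant0$ with $\mathbb E(W_n')\leqslant C/n_0$. Hence
$$n\widehat V_{cv}=v+n^{-1}\sum_{k\in S}R_k^2+o_{\mathbb P}(1).$$
The expansion in the statement holds with $\Delta_n:=\min(n^{-1}\sum R_k^2,\,W_n')$. The assertions on coverage follow from Result 4.1.

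*Part (ii).* With large leaves, Lemma 1(iii) and Proposition 3.1 show that the linearized variables differ by $o_{\mathbb P}(1)$, in empirical mean square, from the variables $\xi_k^\circ$ computed with $g_k^{(b)}=0$. The argument for (11), with $\lambda=0$, gives the limit $v$.

With small leaves, Proposition 3.1 allows us to apply Lemma 1(iv) with $u_k=(e_k^{(b)})^2$. Thus $n^{-1}\sum_{k\in S_r}(\xi_k-y_k)^2\to0$. The nonrespondents contribute as in Part (i), which gives the stated limit. This limit is at most $\mathbb V(m_z)+\mathbb E(\sigma_z^2)$, and is therefore smaller than $v$. ∎

### A.6 Proof of Corollary 5.1

Form a second data set by replacing the exempt coordinates with independent uniform variables, and use the same randomization for both. The second data set satisfies (H2).

Say that a sampled unit is *exposed* in a tree if its path reaches a node at which Step 2 lists an exempt coordinate. The two versions of the path agree up to the first such node, so exposure is the same for both data sets. A unit is exposed in a given tree with probability at most $CKq$. By (4), only $o_{\mathbb P}(\sqrt n)$ units are exposed in some main or auxiliary tree.

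A unit that is not exposed in a tree lies in the same leaf, with the same contents, in both versions of that tree. The two values of $\widehat\mu_{rf}$ therefore differ by $o_{\mathbb P}(n^{-1/2})$, and $\xi_k$ is unchanged for the units exposed in no tree.

It remains to show that, for each $b$ and in both data sets, the sum of $(\omega_k^{(b)})^2$ over the respondents exposed in some tree is $o_{\mathbb P}(n)$. For those exposed in tree $b$, the weights add up to the number of nonrespondents exposed in that tree. This number is $o_{\mathbb P}(\sqrt n)$, so the squares add up to $o_{\mathbb P}(n)$. For the others, the weights are the same in both data sets, and Lemma 1(iv) applies with $u_k$ equal to the indicator of exposure.

Thus $n\widehat V_{cv}$ and $n\widehat V_{lin}$ each change by $o_{\mathbb P}(1)$. ∎
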